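# The Complexity of Strategic Cascades on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the members of a network choose between two products one at a time, the outcome depends on the order in which they choose. Martin, Schoenebeck, and Wellman showed that it can also change completely when agents anticipate later choices. We determine how hard it is to schedule and to predict cascades in their model. Each of $n$ agents privately prefers the scheduler's product with probability $p$, and values its own preference at $\pi$ matching neighbors.

For every fixed $\pi>1$, with $p$ part of the input, optimal scheduling is PSPACE-complete for both adaptive and nonadaptive schedules. It is PSPACE-hard even to distinguish networks where some adaptive schedule yields $(1-\epsilon)n$ expected adopters from networks where no schedule yields more than $n^\epsilon$. Evaluating a given order is PSPACE-complete for every fixed $0<p<1/2$ and $\pi\ge1$.

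Both results depend on uncertainty about preferences. When preferences are public, an optimal schedule can be found in polynomial time, and a fixed order does as well as any adaptive schedule. Predicting the outcome of a given order then reduces to solving a parity game, and for each fixed $\pi\ge 1$ the two problems are equivalent.

## 1. Introduction

A person choosing a technology often wants to match the choices of friends or colleagues. Early decisions therefore influence later ones, and a small initial advantage can grow into a *cascade*. A seller who controls the order of the decisions may be able to steer this process [Arthur 1989; Chierichetti et al. 2012].

Most algorithmic work on cascades takes agents to be *myopic*: they respond only to choices already made. A *strategic* agent also considers how its undecided neighbors will choose, and how its own choice will affect them. The resulting game has an exponentially large tree, but very simple payoffs. Each agent moves once, has two actions, and only ever gains from agreement.

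Does this structure make strategic cascades predictable? Can a scheduler compute, even roughly, how much adoption a network allows? We show that the answers depend on whether preferences are known in advance.

### 1.1 Approach

We work in the model of Martin et al. [2014], on simple unweighted graphs with the same parameters for all agents.

Three features of the model obstruct the usual reductions from quantified Boolean formulas. No agent wants to disagree with another, so there is no adversary and no negation. Influence passes both ways along every edge. Most importantly, the reduction does not control the order of moves, and the scheduler may even commit to threats.

Our construction uses rare preferences to represent truth values. A group of agents evaluates a subformula by forecasting what would happen if one particular undecided agent turned out to like the product. A true subformula pays off after one rare event, while a false one requires two. To prove the second statement for all schedules at once, we introduce *holdouts*, sets of agents in which adoption can begin only at a few designated members.

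With public preferences there are no rare events to forecast. Backward induction then has the same recursive structure as a parity game.

### 1.2 Results of Martin et al. for strategic agents

Martin et al. show that strategic and myopic adoption can differ by nearly 100% in either direction, and that both adaptivity and commitment can help the scheduler. They prove that a nonadaptive schedule yields at most $pn$ adopters in expectation.

They also give a dynamic program for graphs made of a constant number of classes of interchangeable agents. They remark that the general game appears intractable to analyze, but prove no hardness result.

### 1.3 Related work

Chierichetti et al. [2012] introduced the scheduling problem for myopic agents. They efficiently find a schedule whose expected fraction of adopters is bounded below in terms of $p$ and $\pi$ alone, and show that their guarantee is essentially the best achievable unless P = NP. Hajiaghayi et al. [2013] study heterogeneous myopic agents. Cao et al. [2013] prove NP-hardness under negative externalities.

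Farrell and Saloner [1985] study sequential adoption by forward-looking firms, and Lemma 4.1 adapts their backward induction argument. Pan [2024] studies how to divide players into stages in complete-information coordination games with common interests. That problem is related to tree-depth and is NP-hard in general. Our agents may disagree about which outcome is best.

PSPACE-hardness is known for sequential machine scheduling and congestion games [Paes Leme et al. 2012], sequential matching [Kawase et al. 2018], and Bayesian opinion exchange [Hązła et al. 2019]. In those problems the timing of moves is given. The use of chance moves to obtain PSPACE-hardness goes back to Papadimitriou [1985].

Parity games can be solved in quasipolynomial time [Calude et al. 2017]. Recent preprints, beginning with work of OpenAI, give deterministic polynomial-time algorithms (see Comin [2026, Theorem 1]). None of our proofs depends on these algorithms.

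## 2. Model

A *game* $(G,p,\pi)$ consists of a simple graph $G=(V,E)$ on $n$ agents and rational numbers $0<p<1/2$ and $\pi>0$. Each agent $v$ has a private *type* $t_v$, independently equal to $Y$ with probability $p$ and to $N$ otherwise.

Agents make irrevocable choices $c_v\in\{Y,N\}$ one at a time, and everyone observes these choices. An agent who chooses $Y$ *adopts*. Writing $\mathit{nb}(v)$ for the set of neighbors of $v$, its final utility is

$$\pi\,\mathbf 1(c_v=t_v)+|\{w\in \mathit{nb}(v):c_w=c_v\}|.$$

A *situation* records who has decided and what they chose. An *adaptive schedule* names an undecided agent to move in each unfinished situation. A *nonadaptive schedule* follows a fixed order. The scheduler commits to its schedule publicly.

Agents maximize expected utility and break ties in favor of their type. Backward induction then determines the choice of each type of agent in every situation, including situations off the equilibrium path. In particular, an agent of degree at most $\pi$ always chooses its type.

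The *performance* of a schedule is the expected number of adopters. When we call a problem about performance PSPACE-complete, we mean the problem of comparing that performance with a given rational number.

Section 7 considers *public types*, where the type vector is part of the input and is known to all agents and to the scheduler.

## 3. Roadmap of Results

Our main result is that optimal scheduling is PSPACE-complete for each fixed $\pi>1$ when $p$ is part of the input, and remains hard under an almost total gap in performance.

- In Section 4, we give tools for proving that a group of agents adopts, and that a group refuses to adopt under every schedule.
- In Section 5, we prove the main result.
- In Section 6, we show that evaluating a given order is PSPACE-complete for every fixed $p$ and $\pi\ge1$.
- In Section 7, we turn to public types. We relate prediction to parity games and give a polynomial-time algorithm for optimal scheduling.
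- In Section 8, we prove membership in PSPACE. We also show that nonadaptive scheduling is easy for $\pi<1$, so its complexity changes at $\pi=1$.

One reduction is deferred to the appendix.

## 4. Bandwagons and Holdouts

**Bandwagons.** Suppose that, from some situation, the schedule calls on a *block* of agents $v_1,\dots,v_s$ in this order, whatever they choose. For $v$ in the block, let $a(v)$ count its neighbors that chose $Y$ before the block or that precede $v$ in the block.

Call a neighbor *doubtful* if it lies outside the block and has not chosen $Y$. Let $d(v)$ be the expected number of doubtful neighbors that end at $N$ if the whole block chooses $Y$. The *lead* of $v$ is $a(v)-d(v)$.

**Lemma 4.1.** *If every agent in a block has lead greater than $\pi$, then they all choose $Y$, whatever their types. The same holds with $Y$ and $N$ exchanged.*

*Proof.* We show by downward induction on $i$ that if $v_1,\dots,v_{i-1}$ choose $Y$, so does the rest of the block. Let $v_i$ have $f$ neighbors later in the block and $g$ doubtful neighbors. By induction, choosing $Y$ earns it at least $a(v_i)+f+g-d(v_i)$. Choosing $N$ earns at most $\pi+f+g$. ∎

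The proof is unchanged if a neighbor that is certain to choose $Y$, whatever the block does, is counted as having already chosen it.

**Holdouts.** For $\pi\ge1$, define

$$k=\lceil\pi\rceil+2,\qquad \rho=\lceil\pi\rceil-1,\qquad \gamma=\pi-\rho\in(0,1].$$

Thus $k-1\ge\pi+1$, and $\rho\ge1$ when $\pi>1$.

Fix an arbitrary schedule. A situation is *$Z$-clean* if no member of $Z$ has chosen $Y$. A pair $(Z,C)$ with $C\subseteq Z$ is a *holdout* if every $v\in Z$ scheduled in a $Z$-clean situation chooses $N$, except possibly when $v\in C$ and $t_v=Y$. This gives the following property.

> **(H)** From any $Z$-clean situation, $Z$ stays clean to the end unless an undecided member of $C$ has type $Y$. That event has probability at most $|C|p$.

Property (H) applies even after deviations by agents outside $Z$. The componentwise union of two holdouts is a holdout.

We verify holdouts by induction on the number of undecided agents. So when we examine a move by $v$, we may assume (H) for the proposed holdout in the situation after $v$ chooses $N$.

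**Lemma 4.2.** *Let $(Z,C)$ be a holdout and let $A_0\subseteq A\subseteq V$. Suppose that $|C\cup A_0|p\le\delta$ and that $\delta\deg(v)\le\gamma/4$ for all $v\in A$. Put*

$$b(v)=|\mathit{nb}(v)\cap Z|-|\mathit{nb}(v)\setminus(Z\cup A)|.$$

*If $b(v)\ge-\rho$ on $A_0$ and $b(v)\ge k-1$ on $A\setminus A_0$, then $(Z\cup A,\,C\cup A_0)$ is a holdout.*

*Proof.* It suffices to consider $v\in A\setminus Z$ moving in a $(Z\cup A)$-clean situation.

If $v$ chooses $N$, then by induction it expects at least $|\mathit{nb}(v)\cap(Z\cup A)|-\delta\deg(v)$ matches. If it chooses $Y$, the situation is still $Z$-clean, so it expects at most $|\mathit{nb}(v)\setminus Z|+\delta\deg(v)$ matches. Thus $N$ gives at least $b(v)-\gamma/2$ more matches.

An $N$-type member of $A_0$ therefore prefers $N$ by at least $\pi-\rho-\gamma/2>0$. A member of $A\setminus A_0$ of either type prefers $N$ by at least $k-1-\gamma/2-\pi>0$. ∎

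The next lemma deters $Y$-type agents who know that almost nobody would follow them.

**Lemma 4.3.** *Let $(Z,C)$ be a holdout with $|C|p\le\delta$, and let $A\subseteq V$. Suppose that every $v\in A\setminus Z$ satisfies the following.*

1. *It has at least $k$ neighbors in $A$, and $\delta\deg(v)\le\gamma/4$.*
2. *Some holdout $(Z_v,C_v)$, with $Z_v\subseteq(Z\cup A)\setminus\{v\}$ and $|C_v|p\le\delta$, contains all but at most one of its neighbors.*

*Then $(Z\cup A,C)$ is a holdout.*

*Proof.* Let such a $v$ move in a $(Z\cup A)$-clean situation. By induction, $N$ earns at least $k-1/4$. After $Y$ the situation is $Z_v$-clean, so $Y$ earns at most $\pi+1+1/4$, which is smaller. ∎

## 5. Optimal Scheduling Is PSPACE-Complete

**Theorem 5.1.** *Fix a rational $\pi>1$ and $0<\epsilon<1/2$. From a quantified Boolean formula $\Phi$ one can construct in polynomial time a game $(G,p,\pi)$ on $n$ agents, with $p\ge n^{-\epsilon}$, such that:*

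1. *If $\Phi$ is true, some adaptive schedule has performance at least $(1-\epsilon)n$, and some nonadaptive schedule has performance at least $n^{1-\epsilon}$.*
2. *If $\Phi$ is false, every schedule has performance at most $n^\epsilon$.*

*Consequently, with $p$ part of the input, optimal adaptive and optimal nonadaptive scheduling are both PSPACE-complete. Approximating either optimum within a factor $n^{1-\eta}$ is PSPACE-hard for every fixed $\eta>0$.*

Membership in PSPACE is Theorem 8.1. For hardness, let

$$\Phi=Q_1x_1\cdots Q_mx_m\,\varphi,$$

where $\varphi$ is a 3-CNF formula. Deciding such formulas is PSPACE-complete [Stockmeyer and Meyer 1973]. By adding unused variables, we may assume that $\varphi$ has at most $m$ clauses and that $m$ is large in terms of $\pi$ and $\epsilon$. Set

$$p=m^{-3},\qquad D=2/p,\qquad \delta=6kmp.$$

We first build gates, then a machine that evaluates $\Phi$, and finally a large audience that follows the result.

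### 5.1 Gates

We bias agents by giving them two kinds of neighbors.

- To give $v$ an *anchor*, add a new copy of $K_{k,k}$ and join one of its vertices, the *port*, to $v$. Anchors play the role of the small cliques in the council graph of Martin et al.
- To give $v$ a *sponsor*, add a new agent adjacent to $v$ and to every *starter*. There are $p^{-k-1}$ starters in the whole graph, and each has $k$ pendant leaves.

A *gate* has a *front* of $2k$ agents and a *back*. Every front agent is adjacent to every back agent, and every back agent has $k$ anchors.

The back is created by outgoing *wires*. For each front agent $v$ of a gate $g'$, a wire from $g$ to $g'$ adds $k$ new agents to the back of $g$ and joins them to $v$. We then call $g$ an *input* of $g'$. Each wire thus creates $2k^2$ back agents. Each back agent is adjacent to its own front, to $k$ ports, and to one further agent.

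There are five kinds of gate.

| Gate | Inputs | Additional neighbors of each front agent |
|---|---|---|
| COPY | 1 | none |
| AND | 2 | $k$ anchors |
| OR | 2 | $k$ sponsors |
| FORECAST | $D$ | $kD$ sponsors and $k$ anchors |
| COIN | 0 | $\rho$ sponsors and the other front agents |

A coin also has a *trigger*, an agent whose only neighbors are $\lfloor\pi\rfloor$ of the front agents. Each of those front agents receives one extra sponsor. The trigger has degree at most $\pi$, so it always chooses its type.

To *play* a gate is to schedule its front and then its back. For a coin we begin with the trigger, followed by the trigger's neighbors. A gate is *on* if its entire front and back have chosen $Y$.

**Lemma 5.2.** *Suppose all sponsors have chosen $Y$. A gate turns on when played in each of these cases.*

- *(a) It is a COPY or AND gate with all inputs on, or an OR gate with an input on.*
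- *(b) It is a coin whose trigger has type $Y$.*
- *(c) It is a FORECAST gate with unplayed inputs and, were it to turn on, each input would later turn on with probability at least $2/D$.*

*Proof.* Apply Lemma 4.1 to the block formed by the front and back. Every back agent has lead at least $2k-(k+1)>\pi$.

In case (a), every front agent has lead at least $k$.

In case (b), the trigger's neighbors have lead at least $\rho+2>\pi$. The other front agents have lead at least $\rho+\lfloor\pi\rfloor$. This equals $2$ when $1<\pi<2$ and is at least $\rho+2$ when $\pi\ge2$, so it exceeds $\pi$.

In case (c), a front agent has $a(v)\ge kD$ and $d(v)\le k+(1-2/D)kD$. Its lead is at least $k$. ∎

In our graph every gate will have $O(m)$ outgoing wires. Apart from FORECAST fronts, all gate and anchor agents therefore have degree $O(m)$. Since $\delta=O(m^{-2})$, they satisfy $\delta\deg(v)\le\gamma/4$. We also have

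$$kD\delta^2=O(1/m)\le 1/4. \tag{1}$$

**Lemma 5.3.** *Under every schedule, the set $Z_0$ of all anchor agents forms a holdout $(Z_0,\emptyset)$.*

*Proof.* Let $A$ be one anchor, with port $z$, and let $v\in A$. Put $Z_v=A\setminus\{v,z\}$ if $v$ is adjacent to $z$, and $Z_v=A\setminus\{v\}$ otherwise.

Because $A$ is bipartite, every member of $Z_v$ has at most one neighbor outside $Z_v$. Since $\rho\ge1$, Lemma 4.2 applied to the empty holdout shows that $(Z_v,Z_v)$ is a holdout. It contains all but at most one neighbor of $v$.

Lemma 4.3 now shows that $(A,\emptyset)$ is a holdout. Take the union over all anchors. ∎

Let $\Lambda$ be a set of at most $2m$ coins. A gate is *blocked by $\Lambda$* if there is a holdout $(Z,C)$ such that:

- $Z$ contains $Z_0$ and the gate's front and back;
- $C$ contains only triggers and front agents of coins in $\Lambda$.

In this case $|C|\le2m(2k+1)$, so $(|C|+m)p\le\delta$.

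**Lemma 5.4.** *The following hold under every schedule.*

- *(a) A coin $\ell$ is blocked by $\{\ell\}$.*
- *(b) A COPY or AND gate is blocked by $\Lambda$ if one of its inputs is. An OR gate is blocked by $\Lambda$ if both inputs are.*
- *(c) Let $\Lambda_1,\Lambda_2$ be disjoint, with at most $2m$ coins in total. If every input of a FORECAST gate is blocked by $\Lambda_1$ and also by $\Lambda_2$, then the gate is blocked by $\Lambda_1\cup\Lambda_2$.*

*Proof.* Let $A$ be the gate's front and back. Whenever $Z\supseteq Z_0$, a back agent has $b(v)\ge k-1$.

(a) If $x$ is the trigger, then $(Z_0\cup\{x\},\{x\})$ is a holdout. Every front agent has $b(v)=-\rho$. Apply Lemma 4.2 with $A_0$ equal to the front.

(b) Take the union of the holdouts of the blocked inputs. Every front agent has $b(v)\ge k$. Apply Lemma 4.2 with $A_0=\emptyset$.

(c) Taking unions over the inputs gives holdouts $(Z_1,C_1)$ and $(Z_2,C_2)$. Each contains every input gate, and $C_1\cap C_2=\emptyset$. We claim that $(Z_1\cup Z_2\cup A,\ C_1\cup C_2)$ is a holdout. Back agents are handled by the calculation in Lemma 4.2.

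Let a front agent $v\notin Z_1\cup Z_2$ move in a clean situation. Whichever action it takes, the situation remains $Z_1$-clean and $Z_2$-clean, and its anchors end at $N$. By (H), a neighbor in an input gate can adopt only if *both* $C_1$ and $C_2$ contain an undecided agent of type $Y$. These two events are independent, so this has probability at most $\delta^2$.

Let $\tau=O(m)$ be the size of the back. Then

$$u_v(N)\ge k+kD(1-\delta^2)+\tau(1-\delta),\qquad u_v(Y)\le\pi+kD+kD\delta^2+\tau.$$

The difference is at least $k-\pi-2kD\delta^2-\tau\delta$. This is positive by (1), since $k-\pi\ge2$ and $\tau\delta\le1/4$. ∎

### 5.2 The machine

A *machine* has one coin for each of the $2m$ literals, and we name each coin by its literal. A formula of AND and OR gates computes $\varphi$ from these coins. Call its output gate $O_{m+1}$.

For $j=m,\dots,1$ and each $\ell\in\{x_j,\neg x_j\}$, add:

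- an AND gate $W_\ell$ with inputs $\ell$ and $O_{j+1}$;
- a chain of $D$ COPY gates, the first of which has input $W_\ell$;
- a FORECAST gate $R_\ell$ whose inputs are the $D$ gates of this chain.

The gate $O_j$ has inputs $R_{x_j}$ and $R_{\neg x_j}$. It is an OR gate if $Q_j=\exists$ and an AND gate if $Q_j=\forall$.

The intended order is defined recursively. The order $S_{m+1}$ plays the gates of the formula, each after its inputs. For $j\le m$, the order $S_j$ is:

1. Play $R_{x_j}$, $R_{\neg x_j}$, and $O_j$.
2. Play the coins $x_j$ and $\neg x_j$.
3. Follow $S_{j+1}$.
4. Play $W_{x_j}$ and its chain, then $W_{\neg x_j}$ and its chain.

We view an assignment $\alpha$ to $x_1,\dots,x_{j-1}$ as a set of $j-1$ literals. Let $\Phi(\alpha)$ be the truth value of the remaining quantified formula.

**Lemma 5.5.** *Let $1\le j\le m+1$, and let $\alpha$ assign $x_1,\dots,x_{j-1}$.*

- *(a) Suppose $\Phi(\alpha)$ is true. If $S_j$ begins in any situation where all sponsors have chosen $Y$ and the coins in $\alpha$ are on, then $O_j$ turns on with certainty.*
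- *(b) Suppose $\Phi(\alpha)$ is false. Under every schedule, $O_j$ is blocked by the set of the machine's coins outside $\alpha$.*

*Proof.* We use downward induction on $j$. For $j=m+1$, apply Lemma 5.2(a) to the gates of the formula that are true under $\alpha$. Apply Lemma 5.4(a,b) to the coins and gates that are false. Now let $j\le m$ and $\ell\in\{x_j,\neg x_j\}$.

(a) Suppose $\Phi(\alpha\cup\{\ell\})$ is true, and consider the play that would follow if $R_\ell$ turned on. With probability $p=2/D$, the trigger of $\ell$ has type $Y$, and the coin turns on. Whatever else has happened, the inductive hypothesis then turns on $O_{j+1}$. The gate $W_\ell$ and its chain follow.

By Lemma 5.2(c), $R_\ell$ does turn on. This applies to at least one literal if $Q_j=\exists$ and to both if $Q_j=\forall$. Hence $O_j$ turns on.

(b) Suppose $\Phi(\alpha\cup\{\ell\})$ is false. By induction, $O_{j+1}$ is blocked by the set $\Lambda_1$ of coins outside $\alpha\cup\{\ell\}$. So are $W_\ell$ and its chain. Through the other input of $W_\ell$, they are also blocked by $\Lambda_2=\{\ell\}$.

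By Lemma 5.4(c), $R_\ell$ is blocked by the coins outside $\alpha$. This applies to both literals if $Q_j=\exists$ and to at least one if $Q_j=\forall$. Hence $O_j$ is blocked by the same set. ∎

### 5.3 Proof of Theorem 5.1

Take $m$ copies of the machine, sharing only the starters. Combine their outputs $O_1$ using $m-1$ AND gates. Everything constructed so far is the *core*. It has $n_0=m^{O(1)}$ agents, counting those created by one wire out of the last AND gate.

This wire feeds a chain of $M$ COPY gates. Each of them also has a wire to its own *crowd*, a clique of $m$ agents of which $2k$ serve as the front for that wire. The chain, its anchors, and the crowds form the *audience*. The audience uses no sponsors, and

$$n=n_0+M(m+O(1)).$$

Choose $M=m^{O(1)}$ so that $M^\epsilon\ge\max(n_0+1,\ 2p^{-k^2})$. Then $p\ge n^{-\epsilon}$, and the crowds contain a $1-O(1/m)$ fraction of all agents.

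**Near 100% Performance.** Suppose $\Phi$ is true. Call a starter *lucky* if all $k$ of its leaves choose $Y$. Use the following schedule.

1. Schedule the leaves of all starters.
2. Schedule $k$ starters, lucky ones if possible, then all sponsors, then the remaining starters.
3. Follow $S_1$ in each machine.
4. Play the $m-1$ AND gates and then the audience chain.
5. Schedule each crowd, front first, and finally all anchors.

Suppose the first $k$ starters are lucky, and apply Lemma 4.1 to Step 2. These starters have lead $k$. Each sponsor has lead at least $k-1$. Each remaining starter has lead at least the number of sponsors minus $k$. So all sponsors choose $Y$.

By Lemmas 5.5(a) and 5.2(a), every machine output and every audience gate turns on. Every crowd member then has lead at least $k$, so all crowds adopt.

The number of lucky starters is binomial with mean $1/p$. By Chebyshev's inequality it is at least $k$ with probability $1-O(p)$. The performance is therefore $(1-O(1/m))n\ge(1-\epsilon)n$.

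For a nonadaptive schedule, fix the first $k$ starters in advance. They are all lucky with probability $p^{k^2}$, which gives performance at least $p^{k^2}n/2\ge n^{1-\epsilon}$.

**Near 0% Performance.** Suppose $\Phi$ is false. Fix any schedule and any one machine. By Lemmas 5.5(b) and 5.4(b), every audience gate is blocked by that machine's coins. Let $(Z,C)$ be the union of the resulting holdouts.

Let $K$ be a crowd and $v\in K\setminus Z$. Apply Lemma 4.2 with $A=A_0=K\setminus\{v\}$. Each member of this set has degree $O(m)$ and $b\ge-1\ge-\rho$, and $(|C|+m)p\le\delta$. We obtain a holdout that omits $v$ and contains all its neighbors. By Lemma 4.3, $(Z\cup K,C)$ is a holdout.

Taking the union over all crowds, we see that no audience member adopts unless some trigger or coin-front agent of the chosen machine has type $Y$. This holds for each of the $m$ machines, whose types are independent. The performance is therefore at most

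$$n_0+n\delta^m\le n_0+1\le n^\epsilon.\qquad ∎$$

## 6. Evaluating a Fixed Schedule

The preceding reduction takes $p$ small so that a single agent's type can serve as a rare event. If the order is given, we can instead assemble a rare event from many consecutive types.

**Theorem 6.1.** *Fix rationals $0<p<1/2$ and $\pi\ge1$. There is $c>0$ such that, for every $0<\epsilon<1$, the following is PSPACE-hard: given a graph on $n$ agents and a nonadaptive schedule, distinguish performance at least $cn$ from performance at most $n^\epsilon$. In particular, evaluating a nonadaptive schedule is PSPACE-complete.*

*Proof.* We use the construction of Section 5 without the crowds, and replace its anchors and coins. These were the only parts that needed $\pi>1$.

**Anchors and sponsors.** Keep only $k$ starters, each with $k$ leaves. Add $k$ *stoppers*, each with $m$ leaves. An anchor is now a single agent, adjacent to the agent it serves and to all stoppers.

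The order opens with all these leaves, followed by the stoppers, the anchors, the starters, and the sponsors. It then continues with Steps 3 and 4 of Section 5.3.

Leaves choose their types because $\pi\ge1$. Since $p<1/2$, with probability $1-e^{-\Omega(m)}$ every stopper has at least $k$ more $N$-leaves than $Y$-leaves. In that case all anchors choose $N$, by Lemma 4.1. Independently, with probability $p^{k^2}$ all starters are lucky, and then all sponsors choose $Y$.

From now on we consider only situations that follow an opening in which all anchors chose $N$.

**Coins.** A coin now has $2k$ pairwise nonadjacent front agents, each with $L$ leaves and $L-k$ anchors. It has no trigger and no sponsors. Its only outgoing wire leads to a COPY gate, which takes over the coin's wires in the machine. We play the leaves, the front, the back, and then this COPY gate.

With probability $q=p^{2kL}$, all the leaves have type $Y$. Each front agent then has lead $k$, so the coin and its COPY gate turn on.

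Conversely, a front agent with $y$ adopting leaves earns at most $\pi+y+2k^2$ from $Y$, and at least $2L-y-k$ from $N$. It can therefore adopt only if $y\ge L-2k^2$. If at most $k$ front agents adopt, a back agent earns at most $\pi+k+1$ from $Y$ and at least $2k$ from $N$, so it chooses $N$.

Call a coin *live* if at least $k+1$ of its front agents each have at least $L-2k^2$ leaves of type $Y$. Unless the coin is live, its whole back chooses $N$. Coins are live independently, each with probability

$$q'\le4^k\big(L^{2k^2}p^{L-2k^2}\big)^{k+1}.$$

Hence $(q')^2/q\le L^{O(1)}p^{2L}$. Choose $L=\Theta(\log m)$ so that this ratio is at most $m^{-6}$, and set

$$D=\lceil2/q\rceil=m^{O(1)},\qquad \delta=2mq'.$$

Then $\delta=O(m^{-2})$, and inequality (1) holds.

**Holdouts.** Let $C$ now denote a set of coins. Call $(Z,C)$ a holdout if it has the following version of property (H):

> From every $Z$-clean situation in which no coin is partly played, $Z$ stays clean unless an unplayed coin in $C$ is live.

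When $|C|\le2m$, the exceptional event has probability at most $\delta$. For disjoint sets of coins, the exceptional events are independent. Unions of holdouts are again holdouts. The anchors together with the back of a coin $\ell$ form a holdout with $C=\{\ell\}$.

The proofs of Lemma 5.4(b,c), including their use of Lemma 4.2 with $A_0=\emptyset$, use only these facts. They invoke (H) only just after a move in a gate other than a coin, when no coin is partly played. They show that each agent of the added gate chooses $N$ in every clean situation, which gives the displayed property for the enlarged set.

So both parts remain valid, and the argument for part (b) shows that the COPY gate of $\ell$ is blocked by $\{\ell\}$. Lemma 5.2(a,c) is unchanged. Since $q\ge2/D$, Lemma 5.5 follows as before, with each coin represented by its COPY gate.

**Performance.** Choose $M=m^{O(1)}$ with $M^\epsilon\ge n_0+1$. The fronts and backs of the audience gates contain a constant fraction of all agents.

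If $\Phi$ is true, they all adopt with probability at least $p^{k^2}/2$. The performance is then at least $cn$, for a constant $c$ depending only on $p$ and $\pi$.

If $\Phi$ is false, an audience member can adopt only if some anchor chose $Y$ or every machine has a live coin. The performance is then at most $n_0+n(e^{-\Omega(m)}+\delta^m)\le n^\epsilon$.

Membership in PSPACE is Theorem 8.1. ∎

## 7. Public Types

When types are public, play is deterministic. Suppose agent $i$ is about to move. Let $T$ be the final set of adopters if it chooses $Y$, and let $B$ be the final set if it chooses $N$. Comparing utilities shows that $i$ chooses $Y$ exactly when

$$|\mathit{nb}(i)\cap T|+|\mathit{nb}(i)\cap B|\ge\theta_i, \tag{2}$$

where $\theta_i=\lceil\deg(i)-\pi\rceil$ if $t_i=Y$, and $\theta_i=\lfloor\deg(i)+\pi\rfloor+1$ if $t_i=N$.

### 7.1 Cascades and parity games

In a *parity game*, two players, Even and Odd, move a token on a finite directed graph. Each vertex has an integer priority and an owner, who chooses the next edge. Even wins an infinite play if the least priority seen infinitely often is even. We also allow terminal vertices with a designated winner.

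**Theorem 7.1.** *With public types and any $\pi>0$, computing the adopters under a given order reduces in polynomial time to solving one parity game with $O(\sum_i(1+\deg(i))^2)$ vertices. Conversely, for every fixed $\pi\ge1$, solving parity games reduces in polynomial time to computing these adopters.*

The adopters can therefore be found in quasipolynomial time by Calude et al. [2017], and in polynomial time by the recent algorithms cited in Section 1.3. We prove the first reduction here and the converse in Appendix A.

*Proof of the first reduction.* Number the agents $1,\dots,n$ in order. The parity game $\Gamma$ has a position for each agent $i$, at which a *round* begins.

The round scans the *options* $(j,c)\in \mathit{nb}(i)\times\{Y,N\}$ in a fixed order. Even skips or offers each option, and Odd accepts or declines each offer.

- If Odd accepts $(j,Y)$, the token moves to position $j$ through a vertex of priority $2i$.
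- If Odd accepts $(j,N)$, it moves to position $j$ through a vertex of priority $2i-1$.
- If the scan finishes, the game ends. Even wins exactly when she has made at least $\theta_i$ offers in this round.

All other vertices have priority $2n+1$. Recording the current option and the number of offers gives the stated size.

Let $\Omega$ be any set of options at $i$. If $|\Omega|\ge\theta_i$, Even can offer exactly $\Omega$. She then wins at once, or an option in $\Omega$ is accepted. If $|\Omega|<\theta_i$, Odd can decline exactly the offers in $\Omega$. He then wins at once, or an option outside $\Omega$ is accepted.

For a history $h\in\{Y,N\}^{i-1}$, let $F(h)$ be the final set of adopters. Obtain $\Gamma_h$ by making each position $j<i$ terminal, won by Even exactly when $h_j=Y$. We claim:

> In $\Gamma_h$, Even wins from the positions in $F(h)$, and Odd wins from the positions of all other agents.

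This is immediate for complete histories. For the inductive step, put $T=F(hY)$, $B=F(hN)$, and

$$\Omega=\{(j,Y):j\in \mathit{nb}(i)\cap T\}\cup\{(j,N):j\in \mathit{nb}(i)\cap B\}.$$

*Case 1: $|\Omega|\ge\theta_i$.* By (2), $F(h)=T$. Whenever the token is at $i$, let Even offer $\Omega$. After an accepted $(j,Y)$, she follows her winning strategy for $\Gamma_{hY}$ until the token returns to $i$. After an accepted $(j,N)$, she follows her winning strategy for $\Gamma_{hN}$, which never returns to $i$.

A play that visits $i$ finitely often is won by Even, either at the end of a scan or by the last strategy she follows. A play that visits $i$ infinitely often always leaves it through priority $2i$, which is then the least priority seen. So Even wins from $i$.

Making $i$ a terminal won by Even therefore changes the winner of no position. The claim follows from the claim for $\Gamma_{hY}$.

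*Case 2: $|\Omega|<\theta_i$.* Now $F(h)=B$. Let Odd decline exactly the offers in $\Omega$. After accepting $(j,Y)$, he follows his winning strategy for $\Gamma_{hY}$, which never returns to $i$. After accepting $(j,N)$, he follows his winning strategy for $\Gamma_{hN}$ until the token returns.

A play with finitely many visits to $i$ is won by Odd as above. Infinitely many visits make $2i-1$ the least recurring priority. So Odd wins from $i$, and the claim follows from the claim for $\Gamma_{hN}$.

Taking $h$ empty completes the reduction. ∎

A terminal won by Even can only help her. The claim therefore also shows that $F$ is *monotone*: changing a past choice from $N$ to $Y$ can only add adopters.

### 7.2 An optimal schedule

Finding the best order does not require solving a general parity game.

**Theorem 7.2.** *With public types and any $\pi>0$, one can compute in polynomial time a set $X^*$ and a nonadaptive schedule under which exactly $X^*$ adopts. Under every schedule, adaptive or not, all adopters lie in $X^*$.*

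The algorithm starts with $X_0=V$ and repeats the following pass for $s=0,1,\dots$.

1. Set $P=\emptyset$.
2. While some $i\in X_s\setminus P$ has $|\mathit{nb}(i)\cap X_s|+|\mathit{nb}(i)\cap P|\ge\theta_i$, add $i$ to $P$.
3. Set $X_{s+1}=P$. If $X_{s+1}=X_s$, call this set $X^*$ and stop.

The schedule lists $X^*$ in the order of insertion during the last pass, followed by everyone else.

*Proof.* The sets $X_s$ decrease, so there are at most $n+1$ passes.

We first show that all of $X^*$ adopts. Suppose the predecessors of $i\in X^*$ have chosen $Y$. By downward induction along the order, if $i$ chooses $Y$ then so does the rest of $X^*$. In (2), therefore, $T$ contains $X^*$ and $B$ contains the predecessors of $i$. The condition under which $i$ was inserted shows that it chooses $Y$.

Now fix any schedule. We prove by induction on $s$ that, whenever all adopters so far lie in $X_s$, a scheduled agent outside $X_s$ chooses $N$. This is vacuous for $s=0$.

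For $s+1$, we need only consider $i\in X_s\setminus X_{s+1}$. The statement for $s$ gives $T\subseteq X_s$. An inner induction on the number of undecided agents gives $B\subseteq X_{s+1}$. Since $i$ was never inserted in this pass,

$$|\mathit{nb}(i)\cap T|+|\mathit{nb}(i)\cap B|\le|\mathit{nb}(i)\cap X_s|+|\mathit{nb}(i)\cap X_{s+1}|<\theta_i.$$

So $i$ chooses $N$. Applying the statement to $X^*$ from the initial situation completes the proof. ∎

The advantage of adaptive over nonadaptive schedules found by Martin et al. thus disappears when types are public.

## 8. Miscellaneous Results

We return to private types. An adaptive schedule can have exponential size, and a committed scheduler need not act optimally in each subgame. To stay within polynomial space, we recurse on the outcomes that the scheduler can promise. The same idea is used to compute commitments in explicit game trees [Letchford and Conitzer 2010].

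**Theorem 8.1.** *Given $(G,p,\pi)$, the optimal adaptive performance, the optimal nonadaptive performance, and the performance of a given order can all be computed in polynomial space.*

*Proof.* A given order can be evaluated by depth-first backward induction, and all orders can be enumerated in polynomial space.

For adaptive schedules, call $(\sigma,z)$ *feasible* if some schedule, starting from situation $\sigma$, gives the vector $z\in[0,1]^V$ of final adoption probabilities. If $p$ has denominator $r$, every entry of $z$ is a multiple of $r^{-n}$. So $z$ has polynomial length.

Feasibility is immediate to check when everyone has decided. Otherwise, $(\sigma,z)$ is feasible exactly when there are an undecided agent $v$ and vectors $z^Y,z^N$ such that:

- $z^Y$ and $z^N$ are feasible after $v$ chooses $Y$ and $N$, respectively;
- $z=p\,z^{c(Y)}+(1-p)\,z^{c(N)}$, where $c(t)$ is the choice of $v$ when it has type $t$ and faces these two vectors.

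The two continuation schedules can always be combined, because they act on disjoint sets of situations. Enumerating $v,z^Y,z^N$ gives a recursion of depth $n$ with polynomial space at each level. Finally, maximize $\sum_v z_v$ over the feasible vectors for the initial situation. ∎

The nonadaptive part of Theorem 5.1 does not extend below $\pi=1$.

**Proposition 8.2.** *If $\pi<1$, the optimal nonadaptive performance on every graph is $pn$, and an optimal order can be found in linear time.*

*Proof.* Schedule the components one after another, each in breadth-first order. Once the first agent of a component has chosen, Lemma 4.1 applies to the rest with lead at least $1>\pi$ in favor of that choice. The first agent is thus matched by all its neighbors either way, so it chooses its type.

This gives performance $pn$. No nonadaptive schedule has performance above $pn$ [Martin et al. 2014, Section 7]. ∎

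## 9. Conclusion

With private types, agents who only want to match their neighbors can evaluate any quantified Boolean formula, and no schedule can make them accept a false one with more than negligible probability. Unless P = PSPACE, the efficient algorithm of Martin et al. for highly symmetric graphs has no counterpart for a committed scheduler on general graphs, even as a rough approximation. With public types, prediction reduces to a parity game and a simple algorithm finds the best schedule.

Several cases remain open. Our scheduling reduction uses a value of $p$ that shrinks with the network, and for constant $p$ we have proved hardness only for evaluating a given order. We have not classified nonadaptive scheduling at $\pi=1$, adaptive scheduling for $\pi\le1$, or scheduling without commitment.

## Appendix A. Parity Games as Cascades

*Proof of the converse in Theorem 7.1.* The recursion below is Gauss elimination for Boolean equation systems [Mader 1997]. We show that strategic agents carry it out.

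We may assume that every vertex of the parity game has exactly two successors, possibly equal. To arrange this, replace terminals by loops, and split larger choices using new vertices of maximal priority. Number the vertices $1,\dots,r$ by nondecreasing priority.

Use the gates of Section 5.1, with each sponsor replaced by a $Y$-type leaf and each anchor by an $N$-type leaf. Since $\pi\ge1$, these leaves choose their types. Call a gate *off* if all its agents have chosen $N$.

For each vertex $v$ with successors $u$ and $w$, create two gates.

- $P'_v$ has inputs $P_u$ and $P_w$. It is an OR gate if Even owns $v$, and an AND gate otherwise.
- $P_v$ has two wires from $P'_v$. It is an OR gate if $v$ has even priority, and an AND gate otherwise.

Schedule the leaves, then play $P_1,\dots,P_r$, and then $P'_1,\dots,P'_r$.

**Gate behavior.** We show by backward induction that if every earlier gate is on or off, so is the next. In the $Y$ version of Lemma 4.1, a back agent has lead at least $k-1$. In the $N$ version its lead is at least $3k-1$. So only front agents need checking.

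If the inputs of a gate are already on or off, its front agents have lead at least $k$ toward the correct Boolean value. This handles the gates $P'_v$.

For $P_v$, let $y_1$ and $y_0$ be the final states of $P'_v$ when $P_v$ is on and off, respectively. We write $1$ for on and $0$ for off. The monotonicity established in Section 7.1 gives $y_0\le y_1$.

If $y_0=y_1$, monotonicity shows that $P'_v$ ends in this state whatever the agents of $P_v$ do. By the remark after Lemma 4.1, it can be treated as a decided input, and $P_v$ takes the same state.

If $y_0=0$ and $y_1=1$, an OR front has lead $k$ toward $Y$, and an AND front has lead $k$ toward $N$.

In all cases, $P_v$ takes state $y_1$ if the priority of $v$ is even, and state $y_0$ if it is odd.

**Correctness.** Fix states for $P_1,\dots,P_{v-1}$. Make the corresponding vertices terminal, won by Even exactly when their gates are on. We claim that the gates $P_u$ that end on are exactly those of the vertices from which Even wins. This is immediate when all vertices are terminal, and we proceed by downward induction on $v$.

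By induction, $y_1=1$ exactly when Even wins the game that starts with a move from $v$ and counts a return to $v$ as her win. Suppose $v$ has even priority. This priority is the least among nonterminal vertices. If $y_1=1$, Even wins from $v$ by restarting her strategy at each return. If $y_1=0$, Odd wins without returning to $v$. So $P_v$ records the winner from $v$.

If $v$ has odd priority, the same argument applies to $y_0$ with the players exchanged.

Making $v$ terminal with its true winner changes no other winner, which completes the induction. In the full cascade, therefore, $P_v$ turns on exactly when Even wins from $v$. ∎
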